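\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,framed,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\eps}{\epsilon}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\err}{\mathsf{Err}}
\newcommand{\opt}{\mathsf{Opt}}
\newcommand{\proj}{\mathsf{Proj}}
\newcommand{\pmo}{\{-1,1\}}
\DeclareMathOperator*{\E}{\mathbf{E}}
\DeclareMathOperator*{\pr}{\mathbf{Pr}}

\title{A Short Proof for Private Prediction of Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Releasing one prediction with differential privacy can take far less data than
releasing a private model. Dwork and Feldman (2018) showed that thresholds and
unions of intervals can be learned agnostically with private predictions from a
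nearly optimal number of examples, whatever the size of the domain. Their proof
combines a combinatorial analysis of the empirical error of a projected walk
with generalization bounds for private prediction.

We give a short, self-contained proof of their theorem that needs neither
ingredient. The expected error is bounded by summing one elementary inequality
along a sample that includes the test point. The high probability bound for the
realizable case follows because a run of equal labels drives the walk to its
boundary. Both bounds come out slightly stronger than the original ones.
\end{abstract}

\section{Introduction and problem formulation}
Differential privacy \cite{DMNS06} can make even very simple learning problems
expensive. Thresholds over $[N]=\{1,\ldots,N\}$ have VC dimension $1$, yet an
$\eps$-differentially private learner for them needs a sample that grows as
$\log N$ \cite{FX15}. Dwork and Feldman \cite{DF18} studied what happens to such
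costs when the learner keeps its model hidden and reveals only a label for a
point chosen by the user.

\begin{defn}[Private prediction \cite{DF18}]
A randomized algorithm $M:(X\times\pmo)^n\times X\to\pmo$ is an
\emph{$\eps$-differentially private prediction} algorithm if
$$\pr[M(S,x)=b]\le e^\eps\cdot\pr[M(S',x)=b]$$
for all $x\in X$, $b\in\pmo$ and datasets $S,S'$ that differ in one example.
\end{defn}

Accuracy is measured against an unknown distribution $\cP$ over $X\times\pmo$.
For a possibly randomized predictor $h$ we write
$\err_\cP(h)=\pr_{(x,y)\sim\cP,\,h}[h(x)\ne y]$, and for a finite class $C$ we
write $\opt_\cP(C)=\min_{f\in C}\err_\cP(f)$. Given $S\sim\cP^n$, the predictor
$M(S)\doteq M(S,\cdot)$ should have error close to $\opt_\cP(C)$.

Private voting among non-private models solves this problem when
$\opt_\cP(C)=0$, but is wasteful for general $\cP$. The main theorem of
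\cite{DF18} (Theorem~2.4, stated in full as Theorem~5.3) removes this waste for
thresholds and unions of intervals. Our goal is a simpler proof of that theorem.

\section{Overview of the results}
\subsection{Learning thresholds}
Let $C_{N,k}$ be the class of functions $f:[N]\to\pmo$ that change sign at most
$k$ times. It contains the thresholds when $k=1$, and in general it contains the
unions of intervals with $k$ endpoints considered in \cite{DF18}.

\begin{thm}\label{thm:main}
For all $\alpha\in(0,1]$, $\eps>0$ and $k,N\in\mathbb{N}$ there is an
$\eps$-differentially private prediction algorithm $M$ such that the following
hold for every $n\ge\frac{4(k+1)\ln(2/\alpha)}{\alpha\eps}$ and every
distribution $\cP$ over $[N]\times\pmo$.
\begin{enumerate}
\item $\E_{S\sim\cP^n}[\err_\cP(M(S))]\le
e^{\eps/2}\cdot(\opt_\cP(C_{N,k})+\alpha)$.
\item If $\opt_\cP(C_{N,k})=0$, then
$$\pr_{S\sim\cP^n}[\err_\cP(M(S))\ge3\alpha]\le
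\frac2\alpha\cdot\exp\left(-\frac{\alpha n}{4(k+1)}\right).$$
In particular, this probability is at most $2\beta$ whenever $\beta\in(0,1)$ and
$\eps\le1/(16\ln(1/\beta))$.
\end{enumerate}
\end{thm}

The statement in \cite{DF18} has $k+2$ in place of $k+1$ and $e^\eps$ in place
of $e^{\eps/2}$, and its second part gives only the bound $2\beta$. (For
$\alpha>1$ there is nothing to prove.) As in that work, it follows that
$\tilde O(k/(\alpha\eps)+k/\alpha^2)$ examples suffice for expected excess error
$\alpha$ (Cor.~\ref{cor:additive}).

\subsection{The argument}
We use the exponential projected walk of \cite{DF18}, with ties broken at
random. It adds up the labels to the left of the query in sorted order, keeping
the running total in $[-T,T]$, and outputs a noisy sign of the result.

The original analysis has two stages. The first bounds the empirical error. It
sorts the steps of the walk into $2T$ bands, pairs opposite steps within each
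band, and counts the mistakes of the best function on each intersection of a
band with an interval. The second stage passes to the true error. It uses group
privacy to bound the moments of the test error of any private predictor, and
obtains a tail bound by optimizing the moment and then removing a ghost sample.

We instead put the test point into the sample and walk through all $n+1$ points.
The value of the walk just before a point is exactly what the algorithm would
compute for that query from the other $n$ points. So the expected test error is
the expected average error along a single pass. The error at each step is paid
for by the loss of the best function and the increment of a bounded potential,
up to a small additive term. The increments telescope, which gives the bound.

\subsection{Related work}
The algorithm and its privacy proof (Lemma~\ref{lem:privacy}) are due to Dwork
and Feldman \cite{DF18}. Our contribution is the analysis of its error. Feldman
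and Vondr\'ak \cite{FV19} strengthened the generalization stage of the original
proof using their bounds for uniformly stable algorithms. That route still
requires the bound on the empirical error.

Later work treats every class of VC dimension $d$. Dagan and Feldman \cite{DF20}
obtained sample complexity $\tilde O(d^2/(\alpha\eps)+d/\alpha^2)$, and Li, Wang
and Ye \cite{LWY25} improved it to $\tilde O(d/(\alpha\eps)+d/\alpha^2)$. These
algorithms run the exponential mechanism over a cover built from a subsample,
relabel the data, and call a private predictor for the realizable case. Their
proofs use VC generalization bounds and a delicate form of privacy amplification
by subsampling. For unions of intervals, the latter result gives the sample
complexity of Cor.~\ref{cor:additive} up to logarithmic factors.

The tools we use are classical. Averaging over the choice of the test point is
the leave-one-out argument, as in \cite{HLW94}. The walk can be viewed as
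exponential weights over the two constant experts with a floor on each weight,
a standard way to track a shifting expert \cite{LW94,HW01,CGLS12}. Our potential
is, up to an affine change, the logarithm of an expert's normalized weight,
which is the usual potential in that literature. Charging the loss after the
update and then paying for the size of the step follows the ``be the leader''
method \cite{KV05}. No result from these works is assumed below.

\paragraph{Organization:}
Section~\ref{sec:prelims} sets up notation, Section~\ref{sec:thr} contains the
proof, and Section~\ref{sec:discussion} comments on its scope.

\section{Preliminaries}\label{sec:prelims}
Fix $\eps,T>0$. Let $\proj(s)\doteq\max\{-T,\min\{T,s\}\}$ and
$$q(s)\doteq\frac1{1+e^{\eps s/2}},\qquad\qquad
\Phi(s)\doteq\int_{-T}^s q(r)\,dr .$$
The function $q$ is positive and decreasing, and $q(s)+q(-s)=1$. Hence $\Phi$
increases from $\Phi(-T)=0$ to $\Phi(T)=T$. The derivative of $\ln q$ is
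$-\frac\eps2(1-q)$, and so
\begin{equation}\label{eq:lip}
q(s)\le e^{\eps|s-s'|/2}\cdot q(s')\qquad\text{for all } s,s'\in\mathbb{R}.
\end{equation}
The only outside facts we need are Markov's inequality and the Chernoff bound: a
binomial variable with mean $m$ is at most $(1-\delta)m$ with probability at
most $e^{-\delta^2m/2}$, for $\delta\in(0,1)$.

\section{Learning thresholds and unions of intervals}\label{sec:thr}
The algorithm appears in Figure~\ref{fig:walk}. The offsets in its first step
only break ties. They are almost surely distinct, which makes all keys distinct,
and we assume this throughout. Note that if the walk ends at $v$, then the
output differs from a label $y$ with probability $q(yv)$.

\begin{figure}[ht]
\begin{framed}
\noindent Parameters: $T,\eps>0$\\
\textbf{Input:} $S=((x_1,y_1),\ldots,(x_n,y_n))\in([N]\times\pmo)^n$ and a query
$x\in[N]$
\begin{enumerate}
\item Draw independent uniform offsets $u,u_1,\ldots,u_n\in[0,1)$. The
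\emph{key} of example $i$ is $x_i+u_i$ and the key of the query is $x+u$.
\item Start from $v=0$. For each example $i$ whose key is below that of the
query, in increasing order of keys, set $v\leftarrow\proj(v+y_i)$.
\item \textbf{Output} $b\in\pmo$ with probability $q(-bv)$.
\end{enumerate}
\end{framed}
\caption{The algorithm $M$: the walk of \cite{DF18} with random tie-breaking.}
\label{fig:walk}
\end{figure}

\begin{lem}\label{lem:privacy}
$M$ is an $\eps$-differentially private prediction algorithm.
\end{lem}
\begin{proof}
Fix the query and the offsets. Each step moves $v$ by at most $1$ and is a
$1$-Lipschitz function of $v$. Deleting an example therefore changes the final
value by at most $1$, and replacing an example changes it by at most $2$. By
\eqref{eq:lip}, the probability of either output changes by a factor of at most
$e^\eps$. Averaging over the offsets preserves this bound.
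\end{proof}

The next lemma compares the error of the walk, just after it reads a label $y$,
with the error of a fixed prediction $b$.

\begin{lem}\label{lem:step}
Let $v\in[-T,T]$, $y,b\in\pmo$ and $v'=\proj(v+y)$. Then
$$q(yv')\le\mathbf{1}[y\ne b]+\Phi(bv')-\Phi(bv)+q(T).$$
\end{lem}
\begin{proof}
Negating $v$, $y$ and $b$ changes neither side, so let $b=1$. Recall that $q$ is
decreasing. If $y=1$, then either $v'=v+1$ and $\Phi(v')-\Phi(v)\ge q(v')$, or
$v'=T$ and the last term suffices. If $y=-1$, then $0\le v-v'\le1$, so
$1+\Phi(v')-\Phi(v)\ge1-q(v')=q(-v')$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $T=2\ln(2/\alpha)/\eps$, so that $q(T)\le\alpha/2$ and
$(k+1)T/n\le\alpha/2$. Privacy is Lemma~\ref{lem:privacy}. Let $f\in C_{N,k}$
attain $\opt_\cP(C_{N,k})$. Extend it to keys by $f(t)\doteq f(\lfloor t\rfloor)$,
and split $[1,N+1)$ into at most $k+1$ intervals on which $f$ is constant. We
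call them \emph{pieces}.

\medskip\noindent\textbf{Expected error.}
Draw $n+1$ independent examples from $\cP$, give them independent offsets, and
run the walk through all of them in the order of their keys. Let $v_i$ and
$v_i'$ be its values just before and just after it reads $(x_i,y_i)$. Then
$v_{n+1}$ is the value that $M$ computes on the query $x_{n+1}$ from the first
$n$ examples. By symmetry among the examples and then by \eqref{eq:lip},
$$\E_{S\sim\cP^n}[\err_\cP(M(S))]
=\frac1{n+1}\E\left[\sum_{i=1}^{n+1}q(y_iv_i)\right]
\le\frac{e^{\eps/2}}{n+1}\E\left[\sum_{i=1}^{n+1}q(y_iv_i')\right].$$
Apply Lemma~\ref{lem:step} to each term with $b=f(x_i)$. The examples in one
piece are read consecutively and have the same $b$, so their increments of
$\Phi$ telescope to at most $T$. Therefore
\begin{equation}\label{eq:expected}
\E_{S\sim\cP^n}[\err_\cP(M(S))]\le
e^{\eps/2}\left(\err_\cP(f)+\frac{(k+1)T}{n+1}+q(T)\right),
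\end{equation}
which proves the first part.

\medskip\noindent\textbf{The realizable case.}
Now all labels agree with $f$. Let $\gamma=2\alpha/(k+1)$, so that
$n\gamma\ge4T$. The distribution of a key has no atoms, so we may define the
\emph{head} of a piece to be an initial segment of probability $\gamma$, or the
whole piece if it has smaller probability. Draw a test example $(x,y)\sim\cP$.
Its key lies in a head with probability at most $2\alpha$.

Let $B$ be the event that the test key lies beyond the head of its piece and
that this head contains fewer than $2T$ sample keys. The test key is independent
of the sample keys, so the Chernoff bound gives
$$\pr[B]\le\pr[\mathrm{Bin}(n,\gamma)<2T]\le e^{-n\gamma/8}.$$
If the test key is not in a head and $B$ does not occur, then the walk finishes
with at least $2T$ consecutive steps in the direction $y$. It thus ends at $yT$
and errs with probability $q(T)\le\alpha/2$. Hence
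$\err_\cP(M(S))\le2\alpha+\alpha/2+\pr[B\mid S]$, and by Markov's inequality
$$\pr_{S\sim\cP^n}[\err_\cP(M(S))\ge3\alpha]\le\frac2\alpha\pr[B]\le
\frac2\alpha\cdot\exp\left(-\frac{\alpha n}{4(k+1)}\right).$$
For the last claim we may assume $\beta<1/2$, and so $\eps<1$. By the assumption
on $n$, the bound above is at most
$(\alpha/2)^{1/\eps-1}\le2\cdot2^{-1/\eps}\le2\beta$.
\end{proof}

\begin{cor}\label{cor:additive}
For $\alpha\in(0,1]$, $\eps>0$ and $k\ge1$, there is an $\eps$-differentially
private prediction algorithm with expected error at most
$\opt_\cP(C_{N,k})+\alpha$ that uses
$O\big(k\ln(2/\alpha)\cdot(\frac1{\alpha\eps}+\frac1{\alpha^2})\big)$ examples.
\end{cor}
\begin{proof}
Apply Theorem~\ref{thm:main} with parameters $\alpha/2$ and
$\min\{\eps,\alpha/2\}$. Since $e^{\alpha/4}\le1+\alpha/3$ and
$\opt_\cP(C_{N,k})\le1$, the excess error is at most
$\frac\alpha3+\frac43\cdot\frac\alpha2=\alpha$.
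\end{proof}

This completes the proof. The two remarks below only explain how our version of
the walk relates to the one in \cite{DF18}.

\begin{rem}[Ties]
The order of equal points is left unspecified in \cite{DF18}, and it cannot be
arbitrary. Suppose that $\cP$ is supported on a single point whose label is $1$
with probability $1/4$. If the walk reads the whole sample with the negative
labels first, then for large $n$ it ends at $T$ with high probability and favors
the wrong label. When the sample points and the query are all distinct, the
offsets have no effect.
\end{rem}

\begin{rem}[Rounding]
The walk in \cite{DF18} uses $T=\lceil2\ln(2/\alpha)/\eps\rceil$. Our proof
gives the bounds stated there for this choice too. In \eqref{eq:expected},
rounding adds at most $(k+1)/n\le\alpha\eps/2$ inside the parentheses, and
$e^{\eps/2}(1+\eps/2)\le e^\eps$. In the realizable case with $\beta<1/2$ and
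$\eps\le1/(16\ln(1/\beta))$, the unrounded value exceeds $15$, so
$2T\le\frac8{15}n\gamma$ and $\pr[B]\le e^{-n\gamma/10}$. The failure
probability is then at most $2\cdot2^{-4/(5\eps)}\le2\beta$.
\end{rem}

\section{Discussion}\label{sec:discussion}
The proof is short because the algorithm looks only to the left of the query.
All $n+1$ leave-one-out predictions then lie on one trajectory, and a single
telescoping sum controls them together. In place of a generalization theorem,
the error analysis uses \eqref{eq:lip} for one step of the walk. The
generalization bounds of \cite{DF18,FV19} hold for every private predictor and
remain of independent interest. In particular, we do not recover the high
probability bounds for the agnostic case that follow from \cite{FV19}.

The argument depends on having an order of the domain along which every function
in the class changes sign only a few times. It would be interesting to find an
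equally direct proof of the bound of \cite{LWY25} for arbitrary VC classes,
where such an order need not exist.

\end{document}
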